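# A Short Proof of Almost Complete Convergence for the Functional k-NN Kernel Estimate under α-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of Müller and Dippon's theorems on the k-nearest neighbours kernel estimate for functional α-mixing data. We keep their small ball, kernel and moment conditions, with $k\sim n^\gamma$ and mixing rate $b>1$, and take the kernel to be of bounded variation. The estimate is then almost completely consistent if $b>2/\gamma-1$. For a Hölder regression function and a continuous small ball function, their two rates hold under their respective dependence conditions if, in addition, $b>4/\gamma-1$ or $b>2$, respectively. The only outside result in the proof is the covariance inequality for bounded variables. Counterexamples show that the theorems are false as printed, that our three bounds on $b$ are sharp, and that neither regularity condition can be omitted.

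## 1 Introduction

This paper concerns k-nearest neighbours (k-NN) kernel regression with a functional explanatory variable and α-mixing observations. The bandwidth of this estimate is the distance to the k-th neighbour. It adapts to the data, but it is random, so results for a fixed bandwidth do not apply directly.

The usual remedy, due to Collomb [4], encloses the random bandwidth between two deterministic ones. Burba et al. [2] used it for independent functional data, and Lu and Cheng [13] for finite-dimensional mixing data. Müller and Dippon [14] treat functional mixing data. Their proof combines two lemmas of Collomb's type, Bradley's coupling lemma, a covariance lemma, and two theorems of Ferraty and Vieu [7] that rest on the Fuk–Nagaev inequality. Later work covers uniform rates [12], the size of the k-NN radius [8], and spatial data with errors independent of the design [1]. We know of no other proof of the statements in [14].

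Our proof needs none of those tools. We truncate a sum of exponentials at 1, and this gives one deviation bound for all small balls around the point of interest at once. The rest is deterministic, and consistency and both rates follow from three choices of a threshold.

The theorems of [14] cannot be proved as printed, because they are false. Our statements are narrower in three respects.

1. The mixing rate must be larger for some parameter values. We cover exactly the parameter values for which the printed conclusions are true. In the whole printed range we still prove almost sure consistency.
2. The kernel has bounded variation. The lemmas used in [14] require it to be monotone.
3. For the rates, the small ball function is continuous near zero. The proof in [14] uses this when it chooses its two bandwidths.

Several ingredients have precedents. Uniform control over the smoothing parameter is the approach of [10], and integration by parts against the kernel goes back to Nadaraya [15]. Lemma 4.1 uses the classical logarithmic bound for triangular truncation [11]. Lemma 4.2 is a relative of Rio's Fuk–Nagaev inequality [16, Theorem 6.2], and a Lindeberg-type proof of such an inequality appears in [6]. We have not found Lemma 4.2 itself in the literature.

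Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 contain the complete proof. The counterexamples in Section 6 are not needed for it.

## 2 Method and Assumptions

Let $(X_i,Y_i)_{i\ge1}$ be distributed as $(X,Y)$, with $X$ in a semi-metric space $(E,d)$ and $Y$ real. Stationarity is not assumed. Let $m$ be the regression function, fix $x\in E$, and put
$$D_i=d(x,X_i),\qquad F(h)=\mathrm P(D_1\le h),\qquad F^{-1}(y)=\inf\{h\ge0:F(h)\ge y\}.$$
With $H$ the $k$-th smallest of $D_1,\dots,D_n$, the estimate is
$$\hat m(x)=\frac{\sum_{i\le n}Y_iK(D_i/H)}{\sum_{i\le n}K(D_i/H)},$$
or $0$ if the denominator vanishes. If $H=0$, we read $0/0$ as $0$ inside $K$ and give weight zero to points with $D_i>0$.

The letters $c,C$ denote positive constants that do not depend on $n$. The following conditions are those of [14].

**(F)** $F(h)>0$ for all $h>0$.

**(K)** $K$ vanishes outside $[0,1]$, and one of the following holds.

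- (a) $c\le K\le C$ on $[0,1]$.
- (b) $K(1)=0$, $-C\le K'\le-c$ on $[0,1]$, and $\int_0^1F(vh)\,dv\ge cF(h)$ for small $h$.

**(M)** For each $a\in\mathbb N$, $\mathrm E[|Y|^a\mid X=\cdot\,]$ is bounded by a function that is continuous at $x$.

**(A)** The α-mixing coefficients of $(X_i,Y_i)$ satisfy $\alpha(l)\le Cl^{-b}$ with $b>1$.

**(B)** $k/n^\gamma\to1$ for some $\gamma\in(0,1)$.

Put $G(h)=\max_{i\ne j\le n}\mathrm P(D_i\le h,\,D_j\le h)$, $\chi(h)=\max\{1,G(h)/F(h)^2\}$, $s=1/(b+1)$ and $h_n=F^{-1}(k/n)$.

**(D1)** For some $\varepsilon_1\in(0,1]$ and all small $h>0$, $0<G(h)\le CF(h)^{1+\varepsilon_1}$. Moreover $\mathrm E[Y_iY_j\mid X_i,X_j]\le C$ for $i\neq j$.

**(D2)** $\chi(h_n)^{1-s}\,n^{1+s}\log n/k^2\to0$.

From (D1) we use only the upper bound on $G$. From (D2) we use only its consequence $2\gamma>1+s$. We add one condition, which is automatic in case (K)(b) and for monotone kernels.

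**(V)** $K$ has bounded variation.

Almost complete convergence $Z_n\to0$ means $\sum_n\mathrm P(|Z_n|>\epsilon)<\infty$ for every $\epsilon>0$. We write $Z_n=O_{a.co.}(u_n)$ if $\sum_n\mathrm P(|Z_n|>Cu_n)<\infty$ for some $C$.

## 3 Almost Complete Convergence and Its Rate

We first recall Theorems 3.3 and 3.4 of [14]. They assume $b>3/(2\gamma)-1$, together with either (D2), or (D1) and $b>(2-\gamma)/(\varepsilon_1(1-\gamma))$. Conditions (A) and (M) are standing assumptions there. For continuous $m$ they assert almost complete convergence. For β-Hölder $m$ they assert, under (D1),
$$\hat m(x)-m(x)=O(h_n^\beta)+O_{a.co.}\Big(\sqrt{\log n/k}\Big),\tag{1}$$
and under (D2),
$$\hat m(x)-m(x)=O(h_n^\beta)+O_{a.co.}\Big(\sqrt{\log n/k}+\sqrt{n^{1+s}\chi(h_n)^{1-s}\log n/k^2}\Big).\tag{2}$$

Our results are as follows.

**Theorem 3.1.** *Assume (F), (K), (V), (M), (A) and (B), and let $m$ be continuous at $x$.*

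*(i) If $b>2/\gamma-1$, then $\hat m(x)\to m(x)$ almost completely.*

*(ii) If $b>3/(2\gamma)-1$, then $\hat m(x)\to m(x)$ almost surely.*

Neither (D1) nor (D2) is needed here.

**Theorem 3.2.** *Assume (F), (K), (V), (M), (A) and (B). Let $|m(x')-m(x)|\le Cd(x,x')^\beta$, and let $F$ be continuous on some interval $(0,\varepsilon_0)$.*

*(i) If (D1) holds and $b>\max\{4/\gamma-1,\ 1+1/\varepsilon_1\}$, then (1) holds.*

*(ii) If (D2) holds and $b>2$, then $\hat m(x)-m(x)=O(h_n^\beta)+O_{a.co.}(n^{(1+s)/2}/k)$. In particular, (2) holds.*

The bound $b>1+1/\varepsilon_1$ is weaker than the corresponding one in [14], since $(2-\gamma)/(1-\gamma)>2$. The restrictions we have added are forced.

**Proposition 3.3.** *(i) Let $\gamma\in(0,1)$ and $b>1$. Consider models with $K=1_{[0,1]}$, $m=0$ and continuous $F$ that satisfy (F), (M), (A), (B) and (D1) with $\varepsilon_1=1$, and also (D2) if $2\gamma>1+s$. Among them there is one in which*

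- *almost complete convergence fails, if $b\le2/\gamma-1$;*
- *(1) fails, if $b\le4/\gamma-1$;*
- *(2) fails, if $b\le2$ and $2\gamma>1+s$.*

*(ii) Theorem 3.2 is false without the continuity of $F$, even for independent data.*

*(iii) Theorem 3.1(i) is false without (V), even if (D1) holds and (A) holds for every $b$.*

For instance, the hypotheses of [14] admit $(\gamma,b,\varepsilon_1)=(1/4,6,1)$ under (D1) and $(\gamma,b)=(3/4,3/2)$ under (D2). Almost complete convergence can fail in both cases. In the first, the bound that precedes display (17) of [14] is at least of order $n^{-1/8}$, and so is not summable.

## 4 Technical Tools

We use the following inequality of Ibragimov [9]. If $\xi,\zeta$ are real random variables bounded by 1, then
$$|\mathrm{Cov}(\xi,\zeta)|\le4\,\alpha(\sigma(\xi),\sigma(\zeta)).\tag{3}$$
For complex variables and the bilinear covariance, (3) holds with 16 in place of 4, by taking real and imaginary parts.

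**Lemma 4.1.** *Let $A,B$ be random vectors in $\mathbb R^L$ with $\sum_r|A_r|\le1$ and $\sum_r|B_r|\le1$, and let $\alpha=\alpha(\sigma(A),\sigma(B))$. Then*
$$\Big|\sum_{r'\le r}\mathrm{Cov}(A_r,B_{r'})\Big|\le16\,\alpha\,(1+\log L).$$

*Proof.* Put $e(\varphi)=\exp(2\pi i\varphi)$ and $\Delta(\varphi)=\sum_{a=0}^{L-1}e(-a\varphi)$. By orthogonality, the sum equals
$$\int_{-1/2}^{1/2}\mathrm{Cov}\Big(\sum_rA_re(r\varphi),\ \sum_{r'}B_{r'}e(-r'\varphi)\Big)\Delta(\varphi)\,d\varphi .$$
The covariance is at most $16\alpha$ in modulus. Also $|\Delta(\varphi)|\le\min\{L,1/(2|\varphi|)\}$, which has integral $1+\log L$. ∎

The next lemma replaces coupling. The number of coordinates enters its mixing term only through a logarithm.

**Lemma 4.2.** *Let $U_1,\dots,U_q$ be centred random vectors in $\mathbb R^L$, and put $U_j(0)=0$. Suppose that for all $j$ and $r$*
$$\sum_{r'=1}^L|U_j(r')-U_j(r'-1)|\le1,\qquad \mathrm EU_j(r)^2\le\sigma^2,\qquad \alpha\big(\sigma(U_1,\dots,U_{j-1}),\sigma(U_j)\big)\le\alpha .$$
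*Then for $y>0$,*
$$\mathrm P\Big(\max_r\sum_{j\le q}U_j(r)\ge q\sigma^2+y\Big)\le Le^{-y}+48\,q\,\alpha\,(1+\log L).$$

*Proof.* Put
$$\xi_j(r)=e^{U_j(r)-\sigma^2},\qquad Z_j=e^{-y}\sum_{r=1}^L\xi_1(r)\cdots\xi_j(r),\qquad Z_0=Le^{-y}.$$
Since $|U_j(r)|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathrm E\xi_j(r)\le1$. The function $\min(1,\cdot)$ is concave, so
$$\min(1,Z_j)-\min(1,Z_{j-1})\le1_{\{Z_{j-1}<1\}}(Z_j-Z_{j-1})=\sum_rA_r(\xi_j(r)-1),$$
where $A_r=1_{\{Z_{j-1}<1\}}e^{-y}\xi_1(r)\cdots\xi_{j-1}(r)$. The $A_r$ are non-negative and have sum at most 1.

The expectation of the right side is therefore at most $\sum_r\mathrm{Cov}(A_r,\xi_j(r))$. Now $\xi_j(r)$ is a constant plus the sum of the increments $\xi_j(r')-\xi_j(r'-1)$ over $r'\le r$. The absolute values of these increments add up to at most $e<3$. Lemma 4.1 thus bounds the expectation by $48\alpha(1+\log L)$.

Summing over $j$ bounds $\mathrm E\min(1,Z_q)$ by the right side of the claim. On the event in question, $Z_q\ge1$. ∎

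We apply this to sums over balls. Let $V_i$ be one of $1$, $(Y_i-m(X_i))^+$ and $(Y_i-m(X_i))^-$, and put
$$S_n(h)=\sum_{i\le n}V_i1_{\{D_i\le h\}}.$$

**Lemma 4.3.** *Assume (F), (M), (A) and (B). Let $\varepsilon\in[0,1]$ satisfy $G(h)\le CF(h)^{1+\varepsilon}$ for small $h>0$; the value $\varepsilon=0$ always does. Put $\theta=(1+\varepsilon)(1-1/b)$. Let $\eta>0$ and $\lambda=\lambda_n=o(k)$ satisfy, for large $n$,*
$$\lambda^2\ge k\log n,\qquad\lambda^2\ge n^{1+\eta}(k/n)^\theta.\tag{4}$$
*Then, outside an event of probability $O(n^{-2}+n^{1+\eta}\lambda^{-(b+1)})$,*
$$|S_n(h)-\mathrm ES_n(h)|\le C\frac\lambda k\big(k+nF(h)\big)\qquad\text{for all }0\le h\le F^{-1}(3k/n).$$

*Proof.* Put $R=F^{-1}(3k/n)$, which tends to 0 by (F). Take either $I=[0,R)$ and $p=3k/n$, or $I=[0,R]$ and $p=F(R)$. In both cases $p\ge k/n$ and $\mathrm P(D_1\in I)\le p$. By monotone limits, also $\mathrm P(D_i\in I,D_j\in I)\le Cp^{1+\varepsilon}$ for $i\ne j$. It suffices to bound the deviation on $I$ by $C\tau$, where $\tau=\lambda np/k\ge\lambda$. The first choice of $I$ then covers $h<R$, and the second covers $h=R$.

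*Truncation.* Put $\delta=\min(\eta,\gamma)/(b+2)$, $M=n^\delta$ and $W_i=\min(V_i,M)1_{\{D_i\in I\}}$. By (M), $\mathrm E[V_1^a1_{\{D_1\in I\}}]\le C_ap$ for each fixed $a$ and large $n$. Take $a>3/\delta$. By Markov's inequality, replacing $V_i$ by $W_i$ changes none of the sums $S_n(h)$, $h\in I$, except with probability $O(n^{-2})$. It changes their means by at most $CnM^{1-a}\le1$.

*Discretisation.* The measure $\nu(J)=n\mathrm E[W_11_{\{D_1\in J\}}]$ has total mass $O(n)$. For each point $z$ at which $\nu[0,z]$ first reaches a positive integer, take both $[0,z)$ and $[0,z]$. Together with $\emptyset$ and $[0,\infty)$, these form a chain $\emptyset=J_0\subset\dots\subset J_L$ with $L=O(n)$. Every $[0,h]$ belongs to the chain or lies between two members whose masses differ by at most 1. As $W_i\ge0$, it suffices to bound the deviations on the sets $J_r$.

*Blocks.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $l=\lfloor\lambda/(2M\log n)\rfloor$, the last possibly shorter. By (4), $l\to\infty$. With $t=(\log n)/\tau$, put
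$$U_j(r)=t\sum_{i\in\text{block }j}\big(W_i1_{\{D_i\in J_r\}}-\mathrm E[W_i1_{\{D_i\in J_r\}}]\big).$$
The variation of $U_j$ in $r$ is at most $2tlM\le1$.

Each summand has variance at most $Cp$. Two summands at lag $v\ge1$ have covariance at most $CM^2\min(p^{1+\varepsilon},v^{-b})$ in modulus, by the bound on pairs and by (3). Since $\sum_{v\ge1}\min(g,v^{-b})\le Cg^{1-1/b}$ for $g>0$, we may take
$$\sigma^2=Ct^2l\,(p+M^2p^\theta).$$
There are $q\le n/l$ blocks of either parity. As $\theta<2$, the ratio $(p+M^2p^\theta)/p^2$ decreases in $p$. Evaluating it at $p=k/n$ and using (4) and $2\delta<\eta$, we get
$$q\sigma^2\le C(\log n)^2\,\frac{k+M^2n(k/n)^\theta}{\lambda^2}\le C\log n .$$

Apply Lemma 4.2 with $y=3\log n$ and $\alpha=\alpha(l)$, to the odd and the even blocks and with both signs. All deviations on the $J_r$ are then at most $C(\log n)/t=C\tau$, outside an event of probability
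$$O\big(n^{-2}+n\,l^{-(b+1)}\log n\big).$$
This is of the required order because $\delta(b+1)<\eta$. ∎

## 5 Proofs

Put
$$N(h)=\sum_{i\le n}1_{\{D_i\le h\}},\qquad T(h)=\sum_{i\le n}(Y_i-m(X_i))1_{\{D_i\le h\}}.$$
Let $\bar h_n=F^{-1}(2k/n)$ and $\omega(h)=\sup\{|m(x')-m(x)|:d(x,x')\le h\}$. Lemma 4.3, applied to the three choices of $V_i$, gives
$$|N(h)-nF(h)|+|T(h)|\le u_n\big(k+nF(h)\big)\qquad\text{for all }0\le h\le\bar h_n,\tag{5}$$
with $u_n=C\lambda/k$, outside an event of probability
$$O\big(n^{-2}+n^{1+\eta}\lambda^{-(b+1)}\big).\tag{6}$$
Once (5) holds, the randomness of $H$ plays no further role.

**Lemma 5.1.** *Assume (F), (K), (V) and (B), let $m$ be continuous at $x$, and let $u_n\to0$. For large $n$, (5) implies*
$$|\hat m(x)-m(x)|\le\omega(\bar h_n)+Cu_n .$$
*If $F$ is continuous on some $(0,\varepsilon_0)$, then $\bar h_n$ may be replaced by $h_n$ in this bound.*

*Proof.* Since $nF(\bar h_n)\ge2k$, (5) gives $N(\bar h_n)\ge k$. Hence $H\le\bar h_n$. Put $N_*=N(H)\ge k$. Taking $h=H$ in (5) gives $N_*/2\le nF(H)\le2N_*$. Therefore
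$$|N(h)-nF(h)|+|T(h)|\le3u_nN_*\qquad\text{for all }h\le H.\tag{7}$$

*Denominator.* We claim that $\sum_iK(D_i/H)\ge cN_*$. This is clear in case (K)(a). In case (K)(b) we have $K(v)\ge c(1-v)$ on $[0,1]$, so by (7)
$$\sum_iK(D_i/H)\ge c\int_0^1N(vH)\,dv\ge c\Big(n\int_0^1F(vH)\,dv-3u_nN_*\Big)\ge c'N_* .$$

*Noise.* Abel summation over the distinct values of the $D_i$, together with (V) and (7), gives
$$\Big|\sum_iK(D_i/H)(Y_i-m(X_i))\Big|\le C\max_{h\le H}|T(h)|\le Cu_nN_* .$$

*Bias.* What remains of $\hat m(x)-m(x)$ is a weighted mean of the differences $m(X_i)-m(x)$ with $D_i\le H$. Its modulus is at most $\omega(H)\le\omega(\bar h_n)$. This proves the first claim, and the second if $H\le h_n$.

Now let $F$ be continuous and $H>h_n$. Since $N(h)<k$ for $h<H$, letting $h\uparrow H$ in (7) gives $nF(H)\le k+3u_nN_*$. Since $nF(h_n)\ge k$, two more uses of (7) give $N(H)-N(h_n)\le9u_nN_*$. The points beyond $h_n$ thus carry total weight at most $Cu_n$, and the bias is at most $\omega(h_n)+Cu_n\omega(\bar h_n)$. ∎

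It remains to choose $\lambda$. The bound (6) is summable for small $\eta$ whenever $\lambda\ge cn^\rho$ with $\rho(b+1)>2$.

*Proof of Theorem 3.1.* Take $\varepsilon=0$, so that $n(k/n)^\theta\sim n^{\gamma+(1-\gamma)/b}$. This exponent is less than $2\gamma$ because $\gamma(b+1)>1$. Hence $\lambda=n^\rho$ satisfies (4) if $\rho<\gamma$ is close to $\gamma$ and $\eta$ is small.

In case (i) we can also arrange $\rho(b+1)>2$. Then (6) is summable, and Lemma 5.1 gives the claim because $\omega(\bar h_n)\to0$.

In case (ii) we can arrange $\rho(b+1)>3/2$, so that (6) is summable along the squares for small $\eta$. By the Borel–Cantelli lemma, almost surely the bound of Lemma 4.3 holds at all large squares. Let $n'\le n\le n''$ with $n',n''$ consecutive squares. For large $n$, the range $h\le\bar h_n$ is covered by Lemma 4.3 at both $n'$ and $n''$. On this range $S_{n'}(h)\le S_n(h)\le S_{n''}(h)$, and the three means differ by at most $C(n''-n')F(h)\le Cn^{-1/2}\,nF(h)$. So almost surely (5) holds for all large $n$, with $u_n=C(n^{\rho-\gamma}+n^{-1/2})$. Lemma 5.1 applies. ∎

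*Proof of Theorem 3.2.* Here $\omega(h_n)\le Ch_n^\beta$.

(i) Take $\varepsilon=\varepsilon_1$ and $\lambda=\sqrt{k\log n}$. The condition $b>1+1/\varepsilon_1$ says that $\theta>1$, so (4) holds for small $\eta$. The condition $b>4/\gamma-1$ says that $(\gamma/2)(b+1)>2$, so (6) is summable. Lemma 5.1 gives (1).

(ii) Take $\varepsilon=0$ and $\lambda=n^{(1+s)/2}$. Then $\lambda=o(k)$ by (D2), and (4) holds for every $\eta\le s$. Finally $\frac{1+s}2(b+1)=1+b/2>2$, so (6) is summable. Lemma 5.1 gives the claim. ∎

## 6 Counterexamples and Related Results

We prove Proposition 3.3. Throughout, $E=\mathbb R$, $x=0$ and $k=\lceil n^\gamma\rceil$.

### The mixing rate

The mechanism is one rare, long excursion, as in the lower bounds for slowly mixing chains in [5]. The sequence below is identically distributed, as [14] requires, but not stationary.

Fix $\rho\in(0,\gamma]$ with $\rho(b+1)\le2$, and let $K=1_{[0,1]}$. Let $P_0$ be the law of an independent pair $(U,Y)$, with $U$ uniform on $(0,1)$ and $Y$ symmetric with $\mathrm P(|Y|>t)=e^{-t}$. Put $X=e^{-1/U}$. Then $m=0$, $F$ is continuous, and $h_n=e^{-n/k}$ is negligible in (1) and (2).

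For each large $j$, put
$$\ell=\lfloor2^{j\rho}/2\rfloor,\qquad\pi=\ell4^{-j},\qquad a=2^{j(\gamma-1)}/16,\qquad\Gamma=\{U\le a,\ |Y|\ge j^{2/3}\}.$$
Then $\pi\le\ell^{-b}$ and $\pi/P_0(\Gamma)^2=2^{j(\rho-2\gamma)+o(j)}\to0$. Place $q=\lfloor2^j/\ell\rfloor$ disjoint blocks of $\ell$ consecutive indices in $[2^j,2^{j+1})$. Observations outside all blocks have law $P_0$. These observations and all the blocks are mutually independent. Each block is generated as follows.

- With probability $\pi$ it is a *burst*. Its pairs $(U_i,|Y_i|)$ are drawn independently under $P_0(\cdot\mid\Gamma)$, and its $Y_i$ share one fair sign.
- Otherwise its observations are independent with law $(P_0-\pi P_0(\cdot\mid\Gamma))/(1-\pi)$.

Every observation has law $P_0$. Any two have a joint density between $1/2$ and $2$ with respect to $P_0\otimes P_0$, if the construction starts at a large enough $j$. Hence (D1) holds with $\varepsilon_1=1$, and $\chi\le2$, so that (D2) holds if $2\gamma>1+s$.

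A past and a future at distance $l$ share at most one block, and its length satisfies $\ell>l$. They are independent given that this block is not a burst. Thus $\alpha(l)\le3l^{-b}$.

Let $2^{j+1}\le n<2^{j+2}$, and fix one of the $q$ blocks. The number of observations outside it with $U_i\le a$ has mean at most $k/4$. So this number is at most $k/2$ with probability at least $1/2$, independently of the block. If the block is also a burst, all of it lies among the $k$ nearest neighbours, since $\ell\le k/2$. There are almost surely no ties, so at least one of the two signs then gives $|\hat m(x)|\ge\ell j^{2/3}/k$.

Each block thus yields an event of probability at least $\pi/4$, and two such events intersect with probability at most $\pi^2$. Since $q\pi\asymp1/n$, Bonferroni's inequality gives
$$\mathrm P\big(|\hat m(x)|\ge c\,n^{\rho-\gamma}(\log n)^{2/3}\big)\ge c/n,$$
which is not summable. The choices $\rho=\gamma$, $\rho=\gamma/2$ and $\rho=(1+s)/2$ prove the three parts of (i). ∎

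### Ties

Take independent data, $K=1_{[0,1]}$, $Y=X$ and $\beta=1$, with $2\gamma>1+s$ and $b$ large. Let $X$ take the values $z_j=1/j!$, with $F(z_j)=k_{n_j}/n_j$. Here $n_1=1$, and $n_j$ grows so fast that $F(z_j)\le F(z_{j-1})/j$ and the stochastic terms of (1) and (2) at $n=n_j$ are $O(z_j)$.

At $n=n_j$ we have $h_n=z_j$. With probability tending to $1/2$, $N(z_j)<k$ and $N(z_{j-1})>2k$. Then $\hat m(x)\ge z_{j-1}/2=jz_j/2$, so both rates fail. This proves (ii). ∎

### Irregular kernels

Let $\mathcal S_1$ be a single point. Let $\mathcal S_j$, the *level* $j$, be the set of all maps from $\mathcal S_1\cup\dots\cup\mathcal S_{j-1}$ to $\{-1,1\}$. Write $\langle z,z'\rangle=z(z')$ if $z$ has a higher level than $z'$, and $\langle z,z'\rangle=0$ otherwise.

Enumerate all points level by level, and identify the $v$-th with the number $\exp(-2^v)$. A quotient $z/z'<1$ then determines the pair $(z,z')$. We may therefore set $K(z/z')=2+\langle z,z'\rangle$ at these quotients and $K=2$ elsewhere on $[0,1]$. This kernel satisfies (K)(a).

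Let the $X_i$ be independent, each uniform on $\mathcal S_j$ with probability $2^{-j}$. Let the $Y_i$ be fair signs, independent of each other and of the $X_i$, with one exception. If $X_1$ has level $j$, $i\le2^{j^2}$ and $\langle X_i,X_1\rangle\ne0$, put $Y_i=Y_1\langle X_i,X_1\rangle$. The pairs are identically distributed, $m=0$, and (F), (M) and (D1) hold.

*Mixing.* Let $A$ be an event of the times up to $t$, and $B$ an event of the times from $t+l$ on. Let $Q$ be the law under which the pairs are independent with the same marginal. Given $(X_1,Y_1)=(z,y)$ with $z\in\mathcal S_j$, the future is independent of $A$ and has $Q$-density
$$\Lambda_{z,y}=\prod_{t+l\le i\le2^{j^2}}\big(1+yY_i\langle X_i,z\rangle\big).$$
For fixed $y$ and $j$, the functions $\Lambda_{z,y}-1$ are orthogonal in $L^2(Q)$, with squared norms at most $2^{2^{j^2}}$. Also $\mathrm P(A,X_1=z,Y_1=y)\le1/(2|\mathcal S_j|)$. The Cauchy–Schwarz inequality, used as in Lindsey's lemma (see [3]), gives
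$$|\mathrm P(A\cap B)-\mathrm P(A)Q(B)|\le\sum_{j:\,2^{j^2}>l}\big(2^{2^{j^2}}/|\mathcal S_j|\big)^{1/2}.$$
The same bound holds with $A$ the whole space, so $\alpha(l)$ is at most twice this sum. Since $|\mathcal S_j|\ge2^{|\mathcal S_{j-1}|}$, the terms are eventually below $2^{-j^3}$. Hence (A) holds for every $b$.

*Failure of convergence.* Choose $j_0$ with $2k\le n2^{1-j_0}<4k$. Then $2^{j_0^2}\ge n$ for large $n$. By Chernoff's bound, outside an event of probability $O(e^{-ck})$, the number of $X_i$ of level at least $j_0$ lies in $[k,5k]$, and the number of level at least $j_0+3$ lies in $[k/8,k)$. By exchangeability of the $X_i$, $\mathrm P(H=X_1)\ge1/n$.

When these three events occur, the denominator of $\hat m(x)$ is at most $15k$. The numerator, multiplied by $Y_1$, is at least
$$k/8+2Y_1\sum_{i\le n:\,X_i\le X_1}Y_i .$$
Condition on $X_1$, $Y_1$, all the levels, and those $X_i$ whose level does not exceed that of $X_1$. This determines the three events and the range of the sum, and it leaves $Y_2,\dots,Y_n$ independent fair signs. The second term is therefore non-negative with conditional probability at least $1/2$. Hence $\mathrm P(|\hat m(x)|\ge1/120)\ge c/n$, which proves (iii). ∎
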